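# Limits of Data-Driven Bias and Regret Bounds for Monotone Policies with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for learning a continuous treatment policy incur a smoothing bias. Ai, Fang and Xie (2024) estimate a bound on this bias from the regression of the outcome on the treatment, assuming that this pooled curve is as rough as every conditional dose-response curve. We determine how much can be learned without that assumption. We study their additive monotone policies in an experiment with a uniform treatment, $d$ uniform covariates and bounded outcomes. A bound is called honest if it holds with prescribed probability throughout a Hölder ball of order $s$ in the treatment. The best nonrandom regret bound has order $n^{-s/(2s+2)}$. For $d\ge2$, no honest data-driven regret bound improves on this order, even when the dose-response is flat. For $d=1$, the best honest regret bound over any smoother Hölder ball has exact order $(n\sqrt{\log n})^{-s/(2s+2)}$. The same lower bounds apply to honest bias bounds at all bandwidths above a critical order, and there they hold at every binary-outcome distribution in the ball of half the radius.

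## 1 Introduction

A planner who learns a treatment rule from data also wants to know how much welfare the rule may forgo. With a binary treatment and a known propensity score, empirical welfare is unbiased, so a complexity penalty answers this question (Kitagawa and Tetenov, 2018; Mbakop and Tabord-Meehan, 2021). With a continuous treatment, welfare is estimated by smoothing over nearby doses (Kallus and Zhou, 2018). The answer then involves a bias that depends on the unknown smoothness of the dose-response.

Ai, Fang and Xie (2024), hereafter AFX, include an estimated bias bound in the penalty that selects the bandwidth and the sieve. Following Schennach (2020), they compute it from the pooled curve $\mu(t)=\mathbb E[Y\mid T=t]$. The bias of a personalized policy, however, depends on the conditional curves $m(t,x)=\mathbb E[Y\mid T=t,X=x]$. Their Assumption 5 links the two by requiring that each $m(\cdot,x)$ share the smoothness order of $\mu$ and have no more total variation. A natural improvement would drop this link and estimate the bias bound from the full data, assuming only some minimal smoothness $s$.

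Classical results do not say whether this is possible. For the monotone policies of AFX, worst-case regret has order $n^{-s/(2s+2)}$. The argument of Low (1997), applied to a single policy, gives the much smaller lower bound $n^{-s/(2s+1)}$. If that bound were sharp, an honest guarantee could track the rate $n^{-r/(2r+2)}$ for every true smoothness $r\in[s,2s]$. Confidence balls in $L_2$ adapt over exactly this range (Robins and van der Vaart, 2006).

We show that no such range exists, already in a uniformly randomized experiment with uniform covariates and bounded outcomes. With two or more covariates, as in the application of AFX, honest regret bounds cannot improve on the worst-case order. With one covariate they can, but the gain is exactly that of multiplying the sample size by $\sqrt{\log n}$. For Lipschitz dose-responses, which correspond to the lowest order AFX allow, the two orders are
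$$
n^{-1/4}\quad(d\ge2)\qquad\text{and}\qquad n^{-1/4}(\log n)^{-1/8}\quad(d=1).
$$
For $d\ge2$ we also bound honest bias estimates from below on each of the sieves of AFX with at least four pieces. These results concern guarantees computed from the data. They do not prevent realized regret from being small when the dose-response happens to be smooth.

Section 2 defines the model and honest bounds. Section 3 gives the lower bounds and relates them to earlier work. Section 4 gives the matching procedure for one covariate, and Section 5 concludes. All proofs are in the appendices.

## 2 Setup and Notation

### 2.1 Population model

The data are $n$ independent copies of $(Y,T,X)$, where $Y=Y(T)$. The following design is maintained throughout.

**Assumption 1 (Design).** $X$ is uniform on $[0,1]^d$. The treatment $T$ is uniform on $[0,1]$ and independent of $X$ and the potential outcomes. Also $|Y(t)|\le1$ for all $t$.

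Let $m(t,x)=\mathbb E[Y(t)\mid X=x]$. For $s>0$ and $s_-=\lceil s\rceil-1$, define the Hölder norm
$$
\|\varphi\|_s=\sum_{i\le s_-}\|\varphi^{(i)}\|_\infty+\sup_{t\ne t'}\frac{|\varphi^{(s_-)}(t)-\varphi^{(s_-)}(t')|}{|t-t'|^{s-s_-}}.
$$
The model $\mathcal P(s)$ consists of the distributions with $\sup_x\|m(\cdot,x)\|_s\le1$. As in AFX, no smoothness in $x$ is imposed. A *baseline* is a distribution $P_0$ with $Y\in\{-1,1\}$ whose regression $m_0$ satisfies $\sup_x\|m_0(\cdot,x)\|_s\le1/2$. A baseline may be infinitely smooth.

We use the policy class of Section 5.1 of AFX, with doses kept away from the boundary:
$$
\Pi_\infty=\Big\{\pi(x)=\sum_{p=1}^d\pi_p(x_p):\ \text{each }\pi_p\text{ is nondecreasing},\ \tfrac14\le\pi\le\tfrac34\Big\}.
$$
The sieve $\Pi_k$ contains the policies whose components are continuous and linear between the knots $0,1/k,\dots,1$. Welfare is $W(\pi)=\mathbb E[m(\pi(X),X)]$, and $W^*=\sup_{\pi\in\Pi_\infty}W(\pi)$.

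### 2.2 Empirical welfare and honest bounds

Let $K_h(t,u)$ be any kernel with $|K_h|\le\kappa/h$. This covers $h^{-1}K((t-u)/h)$ for every bounded $K$, including infinite-order kernels. Put
$$
\hat W_h(\pi)=\frac1n\sum_{i=1}^nY_iK_h(T_i,\pi(X_i)),\qquad W_h=\mathbb E\hat W_h,\qquad \mathrm{bias}_k(h;P)=\sup_{\pi\in\Pi_k}|W_h(\pi)-W(\pi)|.
$$

Fix $\alpha\in(0,1/2)$ and a countable bandwidth set $\mathcal H$. A statistic $\hat B(\cdot)\ge0$ is an *honest bias bound* for $\Pi_k$ if
$$
P\big(\mathrm{bias}_k(h;P)\le\hat B(h)\text{ for all }h\in\mathcal H\big)\ge1-\alpha\qquad\text{for all }P\in\mathcal P(s).
$$
A learned policy $\hat\pi\in\Pi_\infty$ and a statistic $\hat C$ form an *honest regret bound* if
$$
P\big(W^*-W(\hat\pi)\le\hat C\big)\ge1-\alpha\qquad\text{for all }P\in\mathcal P(s).
$$
The second definition does not restrict the learning method. All procedures may be randomized. Maximizers over $\Pi_\infty$ are taken to within $1/n$ among step policies with rational knots and values, which have the same optimal welfare.

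The following benchmark comes from standard arguments.

**Lemma 1.** *Let Assumption 1 hold, and fix $s>0$ and $d\ge1$. Some learned policy has expected regret at most $Cn^{-s/(2s+2)}$ uniformly over $\mathcal P(s)$. Conversely, for each $\varepsilon>0$ there is $c>0$ such that, for large $n$, every learned policy has regret at least $cn^{-s/(2s+2)}$ with probability at least $1-\varepsilon$ under some $P\in\mathcal P(s)$.*

Thus the best nonrandom $\hat C$ has order $n^{-s/(2s+2)}$. Our question is how much smaller a random $\hat C$ can be at favorable distributions.

## 3 Lower Bounds with Known Propensity Score

### 3.1 Large sample properties

Define
$$
\rho_n=\begin{cases}(n\sqrt{\log n})^{-s/(2s+2)},&d=1,\\ n^{-s/(2s+2)},&d\ge2,\end{cases}
\qquad
\rho_{n,k}=\min\big\{(k/n)^{s/(2s+1)},\rho_n\big\},
$$
with $\rho_{n,\infty}=\rho_n$.

**Theorem 1.** *Let Assumption 1 hold, and fix $s>0$, $d\ge1$, $\kappa>0$ and $\varepsilon>0$. There are positive constants $c,C,n_0$ such that the following hold for all $n\ge n_0$ and every baseline $P_0$.*

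*(1) Suppose that $d\ge2$ and $4\le k\le\infty$, or that $d=1$ and $k=\infty$. Every honest bias bound for $\Pi_k$ satisfies*
$$
P_0\Big(\hat B(h)\ge c\rho_{n,k}\ \text{ for all }h\in\mathcal H\text{ with }h\ge C\rho_{n,k}^{1/s}\Big)\ge1-2\alpha-\varepsilon.
$$

*(2) If $m_0(t,x)=0$ for all $t\in[1/4,3/4]$ and all $x$, every honest regret bound satisfies*
$$
P_0(\hat C\ge c\rho_n)\ge1-\alpha-\varepsilon .
$$

For $d\ge2$, part (2) matches Lemma 1, so the data cannot improve the order of the guarantee at a flat dose-response.

Part (1) bears directly on the oracle inequality of AFX. With their bound $\operatorname{VC}(\Pi_k)\le(k+1)d$, the variance and bias terms of that inequality have order $\sqrt{k/(nh)}+B(h)$, where $B(h)$ is their bias bound.

**Corollary 1.** *In the setting of Theorem 1(1), let $d\ge2$ and $4\le k\le n^{1/(2s+2)}$. There is $c'>0$ such that, at every baseline and with probability at least $1-2\alpha-\varepsilon$,*
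$$
\inf_{h\in\mathcal H}\Big\{\sqrt{k/(nh)}+\hat B(h)\Big\}\ge c'(k/n)^{s/(2s+1)}.
$$

The right side is the order obtained by minimizing $\sqrt{k/(nh)}+h^s$. On these sieves, an honest estimated bias bound therefore gives no better guarantee than inserting the minimal smoothness $s$, however smooth the baseline is.

### 3.2 Discussion

**Comparison with the literature.** Theorem 1 does not contradict the results of AFX, which are asymptotic statements at a fixed distribution satisfying their Assumption 5. It shows that the information supplied by that assumption cannot be recovered from the sample. Our alternatives leave the joint law of $(Y,T)$ unchanged, and hence also the law of their estimated bias bound. The perturbations are infinitely differentiable in $t$ and have total variation $O(\rho_{n,k})$. If the baseline satisfies their Assumption 5, each alternative satisfies its first part and violates its second part by at most a vanishing amount.

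Deriving limits on honest adaptation from a testing problem is a standard approach (Low, 1997; Robins and van der Vaart, 2006; Armstrong and Kolesár, 2018). In policy learning, Ponomarev and Semenova (2024) study lower confidence bands for optimal welfare. Bastani, Bastani and Chen (2026) compare deciding whether a good policy exists with finding one. Kim and Wang (2026) give minimax lower bounds for choosing a single dose. We know of no earlier rates for honest bias or regret bounds over monotone dose policies.

**Theoretical challenges.** The alternatives hide a narrow ridge of high outcomes along the graph of a policy. With two covariates the location of the ridge may be known. We multiply it by random signs of product form, which an additive policy can exploit but no test can detect.

With one covariate the location itself must be hidden. This resembles the path detection problem of Arias-Castro, Candès, Helgason and Zeitouni (2008). For a path of length $M$, they show that a signal much larger than $(\log M)^{-1/2}$ per site is detectable, while one much smaller than $(\log M)^{-1}(\log\log M)^{-1/2}$ is not. Their lower bound uses the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). The gap between these bounds is too wide to identify $\rho_n$.

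We also give the path random slopes at every scale. A policy, however, needs to benefit only a fixed share of the population. We can therefore use a path that is not monotone and keep only its record points. Lemma B.1 gives the overlap estimate for this path. We make no claim about unbroken paths.

## 4 Attaining the Bound with One Covariate

### 4.1 Implementation

Let $d=1$ and fix $r>s$. Choose integers
$$
j_1=\Big\lceil\frac{\log_2(n\sqrt{\log n})}{2s+2}\Big\rceil,\qquad j_0=j_1-\lceil\log_2\log n\rceil,\qquad l_1=\lceil s(j_1-j_0)\rceil .
$$
The procedure estimates welfare at bandwidth $h_0=2^{-j_0}$ and tests for bias at the finer scales down to $2^{-j_1}$.

Let $\Phi$ be an orthonormal basis of the polynomials of degree less than $\lceil r\rceil$ on $[0,1)$. Let $\mathcal Z$ complete it to an orthonormal basis of the functions that are such polynomials on each half of $[0,1)$, as in Alpert (1993). Extend all these functions by zero. For $h=2^{-j}$, use the projection kernel
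$$
K_h(t,u)=2^j\sum_{v=0}^{2^j-1}\sum_{\phi\in\Phi}\phi(2^jt-v)\phi(2^ju-v).\tag{1}
$$

One test is run for each triple $(j,l,\zeta)$ with $j_0\le j<j_1$, $0\le l\le l_1$ and $\zeta\in\mathcal Z$:

1. Divide the $(x,t)$ unit square into squares of side $2^{-j}$. Cut each square into $2^l$ equal cells along the $x$ direction.
2. Keep the first $N=\lfloor n2^{-2j-l-1}\rfloor$ observations in each cell. Reject if some cell has fewer.
3. Replace each retained observation by a random sign with conditional mean $Y\zeta(2^jT-v)/(2\|\zeta\|_\infty)$, where $v=\lfloor2^jT\rfloor$.
4. Sum the signs within cells and apply the test of Lemma B.3, with $A=2s+3$ and $\gamma=\min(r-s,1)$.

If every test accepts, report the maximizer of $\hat W_{h_0}$ and $\hat C=C\rho_n$. Otherwise report the policy of Lemma 1 and $\hat C=Cn^{-s/(2s+2)}$. Here $C$ is a sufficiently large constant depending on $(s,r,\alpha)$.

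The test in step 4 iterates quadratic forms across scales. This idea is due to Chatterjee and Zeitouni (2018), who build on Lacoin (2010). We prove a version that allows unequal signals along a path and further signals elsewhere. It uses the minimax theorem, and we do not claim that it is computationally efficient.

### 4.2 Large sample properties

**Theorem 2.** *Let Assumption 1 hold with $d=1$, and fix $r>s>0$. For large $n$, the procedure above is an honest regret bound over $\mathcal P(s)$. It always has $\hat C\le Cn^{-s/(2s+2)}$, and*
$$
\inf_{P\in\mathcal P(r)}P\Big(\hat C\le C(n\sqrt{\log n})^{-s/(2s+2)}\Big)\to1 .
$$
*For the kernel (1) and $\mathcal H=\{h_0\}$, there is also an honest bias bound for $\Pi_\infty$ that is at most $C\rho_n$ with probability tending to one uniformly over $\mathcal P(r)$.*

The baseline with $m_0=0$ belongs to every $\mathcal P(r)$. Theorem 1(2), Theorem 2 and Lemma 1 therefore identify $\rho_n$ as the optimal order of an honest regret bound over $\mathcal P(r)$, for every $r>s$ and every $d$.

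## 5 Conclusion

For additive monotone policies under Assumption 1, smoothness beyond the assumed minimum improves an honest regret bound over a Hölder ball by at most a power of $\log n$. The improvement has order $(\log n)^{s/(4s+4)}$ with one covariate and disappears with two or more. A polynomially smaller guarantee, such as the one AFX obtain when the pooled curve is smooth, must rest on a restriction that the data cannot verify.

# APPENDIX

Constants $c,C$ may change from line to line. A *chain* in a square grid is a set of cells that is totally ordered in the coordinatewise order. A chain in an $L\times L$ grid has at most $2L$ cells. If the grid is partitioned into equal square blocks, the blocks that meet a chain form a chain.

## A Proofs for Results in the Main Text

Fix a $C^\infty$ function $\psi$ supported in $[-1,7]$, with $|\psi|\le1$ and $\psi(v)=(-1)^v$ for $v=0,\dots,6$. Choose $c_0>0$ so that $c_0\delta^s\psi((\cdot-t_0)/\delta)$ has norm $\|\cdot\|_s$ at most $1/2$ for all $\delta\le1$ and all $t_0$.

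For a function $g(t,x)$, write $W^g(\pi)=\int g(\pi(x),x)\,dx$. Given a baseline, let $P_g$ be the law with $Y\in\{-1,1\}$ and regression $m_0+g$.

**Lemma A.1.** *Let $(d,k)$ be as in Theorem 1(1), and let $\varepsilon\in(0,1)$. For large $n$ there are a random function $g$ and a number $\delta$ with $\delta^s\asymp\rho_{n,k}$, the constants depending only on $(s,\varepsilon)$, such that the following hold for every baseline with $a=c_0\delta^s$.*

*(a) Each $g(\cdot,x)$ is zero or a translate of $\pm a\psi(\cdot/\delta)$ supported in $[1/4,3/4]$. Hence $P_g\in\mathcal P(s)$. Also $\int g(t,x)\,dx=0$ for every $t$.*

*(b) With probability at least $1-\varepsilon$, some $\pi_g\in\Pi_k$ has $W^g(\pi_g)\ge a/20$.*

*(c) The total variation distance between $\mathbb E_gP_g^n$ and $P_0^n$ is at most $\varepsilon$.*

*(d) If $k=\infty$, every learned policy has $W^g(\hat\pi)<a/40$ with probability at least $1-\varepsilon$, when $g$ is drawn first and the sample is drawn from $P_g^n$.*

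*Proof.* Both constructions use an integer $M$ and a width $\omega$. Set $\omega=1/(4M)$ if $k=\infty$, and $\omega=\lfloor k/(4M)\rfloor/k$ if $4M\le k<\infty$. In both cases $1/(8M)\le\omega\le1/(4M)$. For $1\le i\le M$, call $[4(i-1)\omega,4i\omega)$ column $i$. Let $\chi$ equal $1$ on the first quarter of each column, $-1$ on the third quarter, and $0$ elsewhere.

Let $\sigma_i,\tau_j$ be independent uniform signs. Put $\nu=na^2\delta/M$, and let $\eta\le1/16$ be a small constant depending on $(s,\varepsilon)$.

The likelihood ratio of one observation is $1+Yg/(1+Ym_0)$. For an independent copy $g'$ of $g$, it follows that
$$
1+\chi^2(\mathbb E_gP_g^n,P_0^n)=\mathbb E(1+\langle g,g'\rangle)^n\le\mathbb Ee^{n\langle g,g'\rangle},\qquad\langle g,g'\rangle=\iint\frac{gg'}{1-m_0^2}.\tag{A.1}
$$
Here $\chi^2(\cdot,\cdot)$ is the chi-square divergence. For (c), it suffices to bound the right side by $1+\varepsilon^2$.

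*The case $d\ge2$.* Take $M=\lfloor\min(k/4,n^{1/(2s+2)})\rfloor$ and $\delta=\eta(M/n)^{1/(2s+1)}$. Then $M\delta\le1/16$ and $\nu=c_0^2\eta^{2s+1}$. For $x_1$ in column $i$ and $x_2$ in column $j$, set
$$
g(t,x)=a\,\sigma_i\tau_j\,\chi(x_1)\chi(x_2)\,\psi\Big(\frac{t-t_{ij}}\delta\Big),\qquad t_{ij}=\tfrac14+\delta+4\delta(i+j-2).
$$
Set $g=0$ elsewhere. The supports in $t$ lie in $[1/4,1/4+8M\delta]$, and $\chi$ integrates to zero on each column. This proves (a).

On the first and third quarters of column $i$, define $v_1(x_1)=4(i-1)+o$. Choose $o\in\{0,1\}$ on the first quarter and $o\in\{2,3\}$ on the third, so that $(-1)^o=\sigma_i\chi(x_1)$. Interpolate linearly between these quarters and extend by a constant. Define $v_2$ in the same way from $\tau$. Both functions are nondecreasing, with knots at multiples of $\omega$. Hence
$$
\pi_g(x)=\tfrac14+\delta+\delta v_1(x_1)+\delta v_2(x_2)
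$$
belongs to $\Pi_k$. It satisfies $g(\pi_g(x),x)=a|\chi(x_1)\chi(x_2)|$, so $W^g(\pi_g)=a(2M\omega)^2\ge a/16$. This proves (b).

Next, $n\langle g,g'\rangle=\sum_{i,j}w_{ij}\sigma_i\sigma_i'\tau_j\tau_j'$ with nonrandom $0\le w_{ij}\le C\nu/M$. Let $\xi_i=\sum_jw_{ij}\tau_j\tau_j'$. Averaging over $\sigma$ and applying Jensen's inequality gives
$$
\mathbb Ee^{n\langle g,g'\rangle}\le\mathbb Ee^{\sum_i\xi_i^2/2}\le\frac1M\sum_i\mathbb Ee^{M\xi_i^2/2}\le(1-C\nu^2)^{-1/2}.
$$
For the last step, write $e^{y^2/2}=\mathbb Ee^{yZ}$ with $Z$ standard normal, and use $\cosh y\le e^{y^2/2}$. Taking $\eta$ small proves (c).

*The case $d=1$.* Let $M=2^J$ be the smallest power of two above $\eta^{-1}(n\sqrt{\log n})^{1/(2s+2)}$, and set $\delta=1/(64M)$. Then $\nu\le C\eta^{2s+2}/\sqrt{\log n}$. Independently of the signs, draw the path $S$ of Lemma B.1 with $f=\varepsilon/(4\sqrt{J+1})$.

Each $G_i$ in that lemma has variance $J+1$. By Markov's inequality, the event $\sum_if|G_i|\le M/4$ has probability at least $1-\varepsilon$. Off this event set $g=0$. On it, the integers $R_i=\lfloor S_i\rfloor$ lie in $[0,4M)$, and $R_M-R_0\ge3M/4-1$.

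Call $i\ge1$ a record if $R_i>\max_{0\le i'<i}R_{i'}$. The running maximum increases only at records, and at record $i$ it increases by at most $2+f|G_i|$. There are therefore at least $(M/2-1)/2\ge M/5$ records. For $x$ in a record column $i$, set
$$
g(t,x)=a\,\sigma_i\chi(x)\,\psi\Big(\frac{t-t_i}\delta\Big),\qquad t_i=\tfrac14+\delta+8\delta R_i .
$$
Set $g=0$ on the other columns. Then (a) holds.

On the first and third quarters of record column $i$, assign the dose $t_i+\delta o$, with $o$ chosen as before. These doses increase from left to right, so they extend to a policy $\pi_g\in\Pi_\infty$. It has $W^g(\pi_g)\ge a(M/5)(2\omega)=a/10$, which proves (b).

Bumps with different values of $R_i$ do not overlap. Given the two paths, $n\langle g,g'\rangle=\sum_iw_i\sigma_i\sigma_i'$, where $0\le w_i\le C\nu\mathbf 1\{|S_i-S_i'|\le1\}$. Averaging over the signs bounds (A.1) by $\mathbb Ee^{\beta L}$, with $L$ as in Lemma B.1 and
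$$
\beta=C\nu^2\le C\eta^{4s+4}/\log n.
$$
For small $\eta$ and large $n$, that lemma applies and gives the bound $1+8\beta\to1$. This proves (c).

*Proof of (d).* Let $\mathbb Q_1$ be the joint law in (d). Under $\mathbb Q_0$, draw $g$ in the same way and draw the sample independently from $P_0^n$. Then
$$
\mathrm{KL}(\mathbb Q_1,\mathbb Q_0)\le n\,\mathbb E\langle g,g\rangle\le C\nu M.
$$
Under $\mathbb Q_0$, condition on everything except $\sigma$. Then $W^g(\hat\pi)=\sum_i\sigma_iw_i'$ with fixed coefficients $|w_i'|\le a/M$. By Hoeffding's inequality, the event $E=\{W^g(\hat\pi)\ge a/40\}$ has $\mathbb Q_0(E)\le e^{-M/3200}$.

The data processing inequality gives $\mathbb Q_1(E)\log(1/\mathbb Q_0(E))\le\mathrm{KL}(\mathbb Q_1,\mathbb Q_0)+\log2$. Thus $\mathbb Q_1(E)\le C\nu+C/M$. Since $M\to\infty$ when $k=\infty$, this is at most $\varepsilon$ for small $\eta$ and large $n$. ∎

**Proof of Theorem 1.** Apply Lemma A.1 with $\varepsilon/3$ in place of $\varepsilon$. Call $g$ good if the conclusion of (b) holds.

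(1) Let $h\ge320\kappa\delta$. By (a), for all $u$ and $x$,
$$
\Big|\int K_h(t,u)g(t,x)\,dt\Big|\le8\kappa a\delta/h\le a/40 .
$$
The difference $W_h(\pi_g)-W(\pi_g)$ is linear in the regression function. Hence every good $g$ satisfies
$$
\mathrm{bias}_k(h;P_0)+\mathrm{bias}_k(h;P_g)\ge a/40 .
$$
Among these bandwidths, let $\mathcal H_0$ contain those with $\mathrm{bias}_k(h;P_0)\ge a/80$, and let $\mathcal H_1$ contain the rest.

Honesty at $P_0$ gives $\hat B\ge a/80$ on $\mathcal H_0$ with probability at least $1-\alpha$. Honesty at each good $P_g$ gives $\hat B\ge a/80$ on $\mathcal H_1$ with $P_g$-probability at least $1-\alpha$. By (b) and (c), the latter event has $P_0$-probability at least $1-\alpha-\varepsilon$. Intersecting the two events proves (1).

(2) Since $m_0$ vanishes on the range of the policies, welfare under $P_g$ equals $W^g$. By (b) and (d), regret is at least $a/40$ with joint probability at least $1-2\varepsilon/3$. Honesty then gives $\hat C\ge a/40$ with probability at least $1-\alpha-2\varepsilon/3$ under $\mathbb E_gP_g^n$. Now apply (c). ∎

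**Proof of Corollary 1.** In this range of $k$, $\rho_{n,k}=(k/n)^{s/(2s+1)}$. If $h<C\rho_{n,k}^{1/s}$, then $\sqrt{k/(nh)}\ge C^{-1/2}\rho_{n,k}$. Theorem 1(1) covers the other bandwidths. ∎

**Proof of Lemma 1.** For the lower bound, take $m_0=0$ and use parts (a), (b) and (d) of Lemma A.1 with $k=\infty$. When $d=1$, replace $n\sqrt{\log n}$ by $n$ in the choice of $M$. These three parts remain valid, since their proofs need only that $\nu$ is small and $M$ is large.

For the upper bound we use two results from van der Vaart and Wellner (1996).

- Theorem 2.7.5: the monotone functions with values in $[0,1]$ have $L_2$ bracketing entropy $\log N_{[\,]}(u)\le C/u$.
- Lemma 3.4.2: suppose every function in a class $\mathcal F$ has $L_2$ norm below $\sigma$ and supremum norm at most $B$. With $\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(u,\mathcal F,L_2)}\,du$,
$$
\mathbb E\sup_{F\in\mathcal F}|(\mathbb P_n-P)F|\le\frac{C\mathcal J}{\sqrt n}\Big(1+\frac{B\mathcal J}{\sigma^2\sqrt n}\Big).
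$$

After shifting by constants, the components of a policy take values in $[0,1]$. So $\Pi_\infty$ has bracketing entropy at most $C/u$, with $C$ depending on $d$.

Let $K$ be Lipschitz and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s_-$. Use the kernel $h^{-1}K((t-u)/h)$ with $h=n^{-1/(2s+2)}/4$. By Taylor's theorem its bias is at most $Ch^s$.

Let $\mathcal F=\{YK((T-\pi(X))/h):\pi\in\Pi_\infty\}$. A policy bracket of width $w(x)$ induces a bracket for $\mathcal F$ of width at most $C\min(1,w/h)$. This width vanishes unless $T$ lies in an interval of length $w+2h$, so its $L_2$ norm is at most $C\|w\|_2/\sqrt h$. Hence $\log N_{[\,]}(u,\mathcal F,L_2)\le C/(u\sqrt h)$.

With $\sigma=C\sqrt h$ and $B=C$, we obtain $\mathcal J\le C$. Since $h\sqrt n\ge1/4$, it follows that $\mathbb E\sup_\pi|\hat W_h-W_h|\le C/(h\sqrt n)$. The maximizer of $\hat W_h$ therefore has expected regret at most $Ch^s+C/(h\sqrt n)\le Cn^{-s/(2s+2)}$. ∎

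**Proof of Theorem 2.** Note that
$$
\rho_n\asymp2^{-j_1s}\asymp2^{j_1}(n\sqrt{\log n})^{-1/2}.
$$
At level $j$, a square $z$ has a covariate interval $I_z$ and a dose index $v$. The squares met by the graph of a monotone policy form a chain. For $\phi\in\Phi\cup\mathcal Z$, the function $x\mapsto\phi(2^j\pi(x)-v)$ has supremum norm and total variation at most $C$, because $\pi$ is monotone. Writing it as a difference of monotone functions and integrating over their level sets gives
$$
\Big|\int_{I_z}\phi(2^j\pi(x)-v)\,\lambda(dx)\Big|\le C\sup_{\text{intervals }I\subset I_z}|\lambda(I)|\tag{A.2}
$$
for every finite signed measure $\lambda$.

*Step 1: sampling error.* Let $j=j_0$. The error $\hat W_{h_0}(\pi)-W_{h_0}(\pi)$ is a sum of at most $C2^j$ integrals of the form (A.2), with
$$
\lambda(I)=(\mathbb P_n-P)\big[2^jY\phi(2^jT-v)\mathbf 1\{X\in I\}\big].
$$
For $I\subset I_z$, the variable in brackets is bounded by $C2^j$ and has second moment at most $C$. Also $2^j\le n^{1/2-c}$.

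Bernstein's inequality and a union bound give $|\lambda(I)|\le C\sqrt{\log n/n}$ for all $z$, all $\phi$, and all $I$ with endpoints on a dyadic grid of mesh about $1/n$, with probability $1-o(1)$. With probability $1-o(1)$, each grid interval also contains at most $C\log n$ observations. The bound thus extends to all intervals, and
$$
\sup_\pi|\hat W_{h_0}(\pi)-W_{h_0}(\pi)|\le C2^{j_0}\sqrt{\log n/n}\le C\rho_n .\tag{A.3}
$$

*Step 2: bias.* For $\zeta\in\mathcal Z$, let $\theta_v(x)=2^j\int m(t,x)\zeta(2^jt-v)\,dt$. Since $\zeta$ is orthogonal to polynomials of degree less than $\lceil r\rceil$, Taylor's theorem gives $|\theta_v|\le C2^{-js}$ on $\mathcal P(s)$ and $|\theta_v|\le C2^{-jr}$ on $\mathcal P(r)$. It also gives $\mathrm{bias}_\infty(2^{-j};P)\le C2^{-js}$ on $\mathcal P(s)$. The difference of consecutive projections is
$$
W_{2^{-j-1}}(\pi)-W_{2^{-j}}(\pi)=\sum_{\zeta\in\mathcal Z}\sum_z\int_{I_z}\theta_v(x)\zeta(2^j\pi(x)-v)\,dx,
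$$
where $z$ runs over the chain of $\pi$.

Let $\bar\theta_{z,i}$ be the average of $\theta_v$ over the $i$th of the $2^l$ equal parts of $I_z$. Define
$$
D_{j,l,\zeta}^2=\max_{\text{chains }\Lambda}\ 2^{-j}\sum_{z\in\Lambda}\sum_{i\le2^l}\bar\theta_{z,i}^2 .
$$
Any subinterval of $I_z$ is a disjoint union of at most two parts of each depth $l\le l_1$ and a remainder of length at most $2^{1-j-l_1}$. Apply (A.2) with $\lambda(dx)=\theta_v(x)\,dx$, use Cauchy–Schwarz along the chain, and sum over $j_0\le j<j_1$. On $\mathcal P(s)$ this yields
$$
\mathrm{bias}_\infty(h_0;P)\le C\sum_{j,l,\zeta}2^{-l}D_{j,l,\zeta}+C2^{-j_0s-l_1}+C2^{-j_1s}.\tag{A.4}
$$
The last two terms are $O(\rho_n)$.

*Step 3: the tests.* There are $O((\log\log n)^2)$ triples $(j,l,\zeta)$. For each of them, $j\asymp\log n$, $2^l\le C(\log n)^s$ and $N\ge n^c$. The expected count of a cell is at least $2N$, so every cell has at least $N$ observations with probability $1-o(1)$.

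Given the cell memberships, the signs are independent, and those in cell $(z,i)$ have mean $p_{z,i}=\bar\theta_{z,i}/(2\|\zeta\|_\infty)$. On $\mathcal P(s)$,
$$
Np_{z,i}^2\le Cn2^{-j(2s+2)}\le C(\log n)^{2s+2}.
$$
Thus Lemma B.3 applies with $M=2^j$, $R=2^l$ and $A=2s+3$. By its part (b), outside an event of probability $o(1)$, acceptance of all tests implies $ND_{j,l,\zeta}^2\le C\sqrt{2^l/j}$ for every triple. That is,
$$
D_{j,l,\zeta}\le C\,2^{j+3l/4}(n\sqrt{\log n})^{-1/2}.
$$
The sums in (A.4) are then geometric, and $\mathrm{bias}_\infty(h_0;P)\le C\rho_n$.

On $\mathcal P(r)$, we have $Np_{z,i}^2\le C(\log n)^{2s+2}2^{-2j(r-s)}\le2^{-\gamma j}$ for large $n$. By part (a) of Lemma B.3, all tests accept with probability $1-o(1)$.

*Step 4: conclusion.* All the $o(1)$ terms are uniform over the respective models. By (A.3) and Step 3, the event that all tests accept and regret exceeds $C\rho_n$ has probability $o(1)$ on $\mathcal P(s)$. By Lemma 1 and Markov's inequality, the bound reported after a rejection fails with probability at most $\alpha/2$ when $C$ is large. The procedure is therefore honest for large $n$, and Step 3 gives its size on $\mathcal P(r)$.

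For the bias bound, report $C\rho_n$ if all tests accept and $Ch_0^s$ otherwise. ∎

## B Auxiliary Results

### B.1 Overlap of two random paths

**Lemma B.1.** *Let $M=2^J$ with $J\ge1$, and let $0<f\le1$. Attach independent standard normal variables $Z_I$ to the dyadic subintervals $I$ of $\{1,\dots,M\}$. With $S_0$ independent of them and uniform on $[M,2M]$, set*
$$
G_y=\sum_{I\ni y}Z_I,\qquad S_i=S_0+i+f\sum_{y\le i}G_y .
$$
*For an independent copy $S'$, let $L=\#\{1\le i\le M:|S_i-S_i'|\le1\}$. There is an absolute constant $c>0$ such that $\mathbb Ee^{\beta L}\le1+8\beta$ whenever $0\le\beta\le cf/\sqrt J$.*

*Proof.* With $\lambda=e^\beta-1\le2\beta$,
$$
\mathbb Ee^{\beta L}=1+\sum_{q\ge0}\lambda^{q+1}\sum_{i_0<\dots<i_q}\mathbb P\big(|S_{i_p}-S'_{i_p}|\le1\text{ for }0\le p\le q\big).\tag{B.1}
$$
Fix $i_0<\dots<i_q$. For $1\le p\le q$, call $A_p=\{i_{p-1}+1,\dots,i_p\}$ a gap. Let $u_p$ be its length, and let $\Gamma_p$ be the average of $G$ over it.

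Rank the gaps by length, with longer gaps ranked higher and ties broken by position. The *neighbors* of a gap are the nearest higher-ranked gaps to its left and right, when these exist. Let $U_p$ be the smallest length of a neighbor, with $U_p=M$ for the top-ranked gap. Let $s_p^2$ be the conditional variance of $\Gamma_p$ given the averages over all higher-ranked gaps. We claim that
$$
s_p^2\ge c\big(1+\log_2(U_p/u_p)\big).\tag{B.2}
$$

Write $\Gamma_p=\langle Z,v_p\rangle$, where $v_p(I)=|I\cap A_p|/u_p$. Then $s_p\ge\langle w,v_p\rangle/\|w\|$ for every nonzero $w$ orthogonal to the vectors of the higher-ranked gaps. Each gap $A_p$ contains a dyadic interval $I_p$ of length at least $u_p/4$. The coordinate vector at $I_p$ has inner product at least $1/4$ with $v_p$ and is orthogonal to the vectors of all other gaps. In particular $s_p\ge1/4$.

Now let $N\ge\log_2(U_p/u_p)-1$ be the number of integers $t$ with $u_p\le2^t\le U_p$. For each such $t$, choose a dyadic interval of length $2^t$ containing at least half of $A_p$. Let $w_0$ be the sum of the corresponding $N$ coordinate vectors, so that $\langle w_0,v_p\rangle\ge N/2$.

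The chosen intervals meet $A_p$ and have length at most $U_p$. They therefore meet no higher-ranked gap other than the neighbors. For a neighbor $p'$,
$$
0\le\langle w_0,v_{p'}\rangle\le\sum_t2^t/U_p\le2.
$$
We cancel this inner product by subtracting at most $8$ times the coordinate vector at $I_{p'}$. The resulting $w$ is orthogonal to all higher-ranked vectors. It has $\langle w,v_p\rangle\ge N/2$ and $\|w\|^2\le N+128$. Hence $s_p^2\ge N^2/(4N+512)$, which together with $s_p\ge1/4$ proves (B.2).

Given $G$, $G'$ and $S_0'$, the constraint at $i_0$ in (B.1) has probability at most $2/M$. The constraints also imply $|f\sum_{y\in A_p}(G_y-G_y')|\le2$ for every $p$. The process $G-G'$ has the law of $\sqrt2\,G$. Conditioning on the gap averages in rank order, we bound the probability in (B.1) by
$$
\frac2M\prod_{p=1}^q\frac{C}{f\,u_p\sqrt{1+\log_2(U_p/u_p)}} .
$$

It remains to sum over $i_0$ and the gap lengths. Make the top-ranked gap the root of a binary tree, and build its two subtrees recursively from the gaps to its left and right. The parent of any other gap is its lowest-ranked neighbor, which has length $U_p$. There are at most $4^q$ binary trees on $q$ nodes. For each tree, sum over the lengths from the leaves to the root, using
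$$
\sum_{u\le U}\frac1{u\sqrt{1+\log_2(U/u)}}\le C\sum_{t=0}^J\frac1{\sqrt{1+t}}\le C\sqrt J\qquad(U\le M).
$$
This gives $\mathbb Ee^{\beta L}\le1+2\lambda\sum_{q\ge0}(C\lambda\sqrt J/f)^q$. For small $c$ the series is at most $2$. ∎

### B.2 Detecting signal along a chain

**Lemma B.2.** *Fix $A\ge1$, and let $\ell=2^b$. Consider independent variables $\xi_z$ on an $\ell\times\ell$ grid and the following hypotheses.*

- *Null: every $\xi_z$ has mean zero and variance at most one.*
- *Alternative: this holds outside some chain. On the chain, $\mathbb E\xi_z^2\le b^A$, the means $\theta_z$ are nonnegative, and $\sum_z\theta_z\ge512\,\ell/\sqrt b$.*

*For $b\ge b_0(A)$, there is a test whose two worst-case error probabilities sum to at most $\epsilon_b=\exp(-b^{1/4})$.*

*Proof.* We first reduce a block of side $2^u$, with $4\le u\le b$, to a single variable. Suppose that off the chain the means are zero and the variances are at most one. Suppose that on the chain the means are nonnegative and the second moments are at most $V\ge1$. Define
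$$
H(z,z')=\frac{2^{-u}}{4\sqrt u}\sum_{u/2<t\le u}2^{-t}\,\mathbf 1\{z,z'\text{ lie in one dyadic square of side }2^t\},
$$
and let $Q=\sum_{z\ne z'}H(z,z')\xi_z\xi_{z'}$.

The matrix $H$ is positive semidefinite with nonnegative entries. Its row sums are at most $1/(2\sqrt u)$, and hence so is its operator norm. Grouping $z'$ by the smallest dyadic square it shares with $z$ gives $\sum_{z'\ne z}H(z,z')^2\le4^{-u}/4$. A square of side $2^t$ contains at most $2^{t+1}$ chain cells, so
$$
(H\theta)_z\le2^{-u-1}\sqrt{uV},\qquad\theta'H\theta\le V\sqrt u,\qquad0\le\theta'H\theta-\mathbb EQ\le V2^{-u/2}.\tag{B.3}
$$

Put $\Delta=5uV^22^{-u/2}$. The chain meets at most $2^{u-t+1}$ squares of side $2^t$. Cauchy–Schwarz at each of the at least $u/2$ scales gives
$$
\mathbb EQ\ge\frac{\sqrt u}{16}\Big(2^{-u}\sum_z\theta_z\Big)^2-\Delta .\tag{B.4}
$$
Also $\mathbb EQ\ge0$. With $v_z=\operatorname{Var}\xi_z$,
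$$
\operatorname{Var}Q=2\sum_{z\ne z'}H(z,z')^2v_zv_{z'}+4\sum_zv_z\Big(\sum_{z'\ne z}H(z,z')\theta_{z'}\Big)^2 .
$$
In the first term, pairs off the chain contribute at most $1/2$, and the remaining pairs contribute at most $2V^22^{-u}$. In the second term, cells on the chain contribute at most $2uV^22^{-u}$ by (B.3). The other cells contribute at most $4\|H\theta\|^2\le\theta'H\theta$. Therefore
$$
\operatorname{Var}Q\le\tfrac12+\mathbb EQ+\Delta .\tag{B.5}
$$
If $\Delta\le1/2$, then $\mathbb EQ^2\le3bV^2$. If the block misses the chain, $Q$ has mean zero and variance at most $1/2$. The block statistics thus form a smaller independent array of the same type, with $V$ replaced by $3bV^2$.

Iterate this reduction $q=\lfloor(\log_2b)/3\rfloor$ times. At stage $i\ge2$ use $u_i=\lfloor b2^{-i}\rfloor$, and at the first stage use $u_1=b-\sum_{i=2}^qu_i$. The final array is a single variable. We have $u_i\ge b2^{-i-1}\ge b^{2/3}/2$, while at every stage
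$$
V\le(3b^{A+1})^{2^q}\le\exp(C_Ab^{1/3}\log b).
$$
Hence $\Delta\le1/b$ at every stage when $b$ is large.

Let $y_i$ be $\sqrt b$ times the sum of the means after stage $i$, divided by the side of the array at that stage. Summing (B.4) over the blocks on the chain and applying Cauchy–Schwarz gives
$$
y_i\ge2^{-i-5}y_{i-1}^2-1 .
$$
Under the alternative $y_0\ge2^9$, and induction yields $y_i\ge2^{2^i+i+8}$.

The final variable therefore has mean at least $y_*=2^{2^q}/\sqrt b$ under the alternative. By (B.5), its variance is at most one plus its mean. Under the null it has mean zero and variance at most one. Reject when it exceeds $y_*/2$. By Chebyshev's inequality the errors sum to at most $12/y_*$. Since $2^q\ge b^{1/3}/2$, this is below $\epsilon_b$ for large $b$. ∎

**Lemma B.3.** *Fix $A\ge1$ and $\gamma\in(0,1]$. Let $M=2^j$, $1\le R\le j^A$ and $N\ge2$. For $z$ in an $M\times M$ grid and $1\le i\le R$, let $U_{z,i}$ be independent sums of $N$ independent signs with mean $p_{z,i}\in[-1/2,1/2]$. Put $x_{z,i}=Np_{z,i}^2$. There is a constant $C_\gamma$ such that, for $j$ large in terms of $(A,\gamma)$, one test has both of the following properties.*

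*(a) If all $x_{z,i}\le M^{-\gamma}$, it accepts with probability at least $1-1/M$.*

*(b) If all $x_{z,i}\le j^A$ and $\sum_{z\in\Lambda}\sum_ix_{z,i}\ge C_\gamma M\sqrt{R/j}$ for some chain $\Lambda$, it rejects with probability at least $1-1/M$.*

*Proof.* Divide the grid into boxes of side $\ell=2^b$, where $b=\lfloor\gamma j/2\rfloor$. The *mass* of a set of cells is the sum of its $x_{z,i}$. Call a box *heavy* if it contains a chain of mass at least $1024\,\ell\sqrt{2R/b}$.

*A test for one box.* Put $\xi_z=(2R)^{-1/2}\sum_i(U_{z,i}^2/N-1)$. If all $p_{z,i}$ at $z$ vanish, $\xi_z$ has mean zero and variance at most one. In general, $\mathbb E[U^2/N-1]=(N-1)p^2\ge x/2$. When all $x_{z,i}\le j^A$, we also have $\mathbb E\xi_z^2\le Cj^{3A}\le b^{4A}$.

Let $\mathcal A$ be the set of arrays $p$ on the box that vanish outside a chain, make the box heavy, and have all $x_{z,i}\le j^A$. Lemma B.2 gives a test of $p=0$ against $\mathcal A$, based on the values $|U_{z,i}|$, with total error at most $\epsilon_b$.

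To allow signal off the chain, we make this test monotone. The likelihood ratio of $|U|$ under $p$ relative to $0$ is
$$
(1-p^2)^{N/2}\cosh(|U|\operatorname{artanh}p),
$$
which is nondecreasing in $|U|$. For any finitely supported prior on $\mathcal A$, the likelihood ratio test is therefore nondecreasing in every $|U_{z,i}|$. By its optimality, its average total error is at most $\epsilon_b$.

The nondecreasing $[0,1]$-valued functions on this finite sample space form a compact convex set. Applying the minimax theorem to finite subsets of $\mathcal A$, and then compactness, we obtain one such function whose total error is at most $\epsilon_b$ for every element of $\mathcal A$. *Flag* the box when this function is at least $1/2$.

The monotone likelihood ratio also shows that $|U|$ is stochastically larger under any $p$ than under $0$. Adding signal off the chain can thus only raise the probability of a flag. Under (b), every heavy box is flagged with probability at least $1-2\epsilon_b\ge1/2$.

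Under $p=0$, the second moment of the likelihood ratio above is
$$
\tfrac12\big[(1+p^2)^N+(1-p^2)^N\big]\le\cosh(Np^2).
$$
Under (a), the chi-square divergence of a box from its law at $p=0$ is therefore at most $\exp(\ell^2RM^{-2\gamma}/2)-1\le RM^{-\gamma}$. For large $j$, each box is then flagged with probability at most $3\epsilon_b$.

*Combining the boxes.* The flags are independent and form an array of side $L=M/\ell\ge\sqrt M$. Let $D=\lceil Lj^{-2A-1}\rceil$, and reject if some chain contains $D$ flagged boxes.

A chain of $D$ boxes is determined by two nondecreasing sequences, so there are at most $(2eL/D)^{2D}$ such chains. Under (a), the rejection probability is at most
$$
\big[3\epsilon_b(2ej^{2A+1})^2\big]^D\le e^{-D}\le1/M .
$$

Under (b), the chain $\Lambda$ meets at most $2L$ boxes. For large $C_\gamma$, those that are not heavy carry at most half of its mass. Each box carries at most $2\ell Rj^A$ of that mass. Hence $\Lambda$ meets at least $Lj^{-2A-1/2}\ge4D$ heavy boxes, and these form a chain. By Hoeffding's inequality, fewer than $D$ of them are flagged with probability at most $e^{-D/2}\le1/M$. ∎
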